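# Limits of Concentration for Subsampled Gaussian Toeplitz Matrices with Applications to Block Diagonal Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian Toeplitz matrix with $J$ rows preserves the norm of a fixed $S$-sparse vector with concentration exponent at least of order $\epsilon^2J/S$, whichever rows are kept. An i.i.d. matrix has exponent $\epsilon^2J$. We ask how much of this gap can be closed by choosing the rows. For vectors of length $N$ and a probe of length $2N-1$, with $\log^2S\le J\le N^{1-\eta}$ and $2\le S\le (N/J)^{1-\eta}$ for a fixed $\eta>0$, we show that the best exponent has order $\min\{\epsilon^2J,\epsilon J/\log S\}$. Every sampling pattern admits a sparse vector that forces the logarithmic loss, and jittered sampling loses nothing more. We also give matching bounds for ranges of longer probes, denser sampling and larger sparsity, leaving a transition range of sparsities open. Finally, we determine up to constants the worst-case diversity of signals with a random frequency support, which governs their concentration under block diagonal matrices.

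**Index Terms**

Concentration of measure, Toeplitz matrices, Block diagonal matrices, Jittered sampling, Lower bounds

## I. Introduction

Structured random matrices are cheaper to build than unstructured ones, but their reliability depends on the signal. Park, Yap, Rozell, and Wakin [1] quantified this dependence for block diagonal matrices. By viewing convolution as a matrix with one repeated block, they also obtained a concentration inequality for channel sensing with arbitrary sampling times.

In that problem, a channel $a\in\mathbb R^N$ is convolved with a probe $\phi\in\mathbb R^{N+W-1}$ having i.i.d. $\mathcal N(0,1/J)$ entries. There are $W$ outputs that involve every tap. Given a *sampling pattern* $\Omega\subset[W]:=\{1,\dots,W\}$ of size $J\le N$, we observe

$$y_t=\sum_{n=1}^N a_n\phi_{t+N-n},\qquad t\in\Omega .$$

The worst-case failure probability of the pattern is

$$F_\Omega(\epsilon):=\sup_a\ \mathbf P\left(\left|\|y\|_2^2-1\right|>\epsilon\right),$$

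where $a$ ranges over unit vectors with at most $S$ nonzero entries. It follows from [1, Section V-B] that

$$F_\Omega(\epsilon)\le 2\exp\left(-\frac{\epsilon^2J}{256S}\right),\qquad 0<\epsilon\le1. \tag{1}$$

This bound treats all patterns alike. A designer who can choose $\Omega$ may hope to remove the factor $S$ and recover the exponent $\epsilon^2J$ of an i.i.d. matrix.

In Section III we determine how far this is possible. Suppose that $W=N$, $\log^2S\le J\le N^{1-\eta}$ and $2\le S\le(N/J)^{1-\eta}$. Then the best exponent has order

$$\min\{\epsilon^2J,\ \epsilon J/\log S\}. \tag{2}$$

At fixed distortion, therefore, $S$ can be replaced by $\log S$ and by nothing smaller. The general theorems also describe the effects of probe length and sampling density.

Section IV applies the same tools to the frequency sparse signals of [1, Section IV-A] and finds the exact order of their worst-case diversity. Section V gives consequences for detection and for the Restricted Isometry Property (RIP).

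## II. Background and Related Work

Logarithms are natural unless marked otherwise. The positive constants $c,C$ may change from line to line. These constants, and those implied by $\lesssim$ and $\asymp$, depend only on $\eta$ or $\beta$ when a statement contains such a parameter, and are otherwise absolute.

### A. Gaussian Quadratic Forms

Extend $a$ by zeros and let $R_a(t)=\sum_na_na_{n+t}$. The covariance of $y$ is $G/J$, where

$$G=\big(R_a(s-t)\big)_{s,t\in\Omega}.$$

This is the Gram matrix of the signal blocks in [1]. Let $\lambda$ be its vector of eigenvalues. For unit $a$ we have $\|\lambda\|_1=J$, $\|\lambda\|_2^2\ge J$ and $\|\lambda\|_\infty\ge1$.

**Lemma II.1.** *For unit $a$ and $\epsilon>0$, put $\mathcal E_a=\min\{\epsilon^2J^2/\|\lambda\|_2^2,\ \epsilon J/\|\lambda\|_\infty\}$. Then*

$$ce^{-C\mathcal E_a}\le \mathbf P\left(\left|\|y\|_2^2-1\right|>\epsilon\right)\le 2e^{-c\mathcal E_a}.$$

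Both bounds are known. The upper bound is [1, Theorem III.2] with one row per block. For the lower bound, Latała [2, Corollary 1] shows that independent standard Gaussians satisfy

$$\mathbf P\Big(\Big|\sum_i\lambda_i\gamma_i\gamma_i'\Big|>\tau\Big)\ge c\exp\big(-C\min\{\tau^2/\|\lambda\|_2^2,\ \tau/\|\lambda\|_\infty\}\big),\qquad\tau>0 .$$

The difference of two independent copies of $J(\|y\|_2^2-1)$ is distributed as $2\sum_i\lambda_i\gamma_i\gamma_i'$, which gives the claim.

### B. Concentration Inequalities for Toeplitz Matrices

Sanandaji, Vincent, and Wakin [3] studied contiguous samples. They showed that the estimate $\|\lambda\|_\infty\le S$ behind (1) is asymptotically sharp in that case, and that $\mathbf E\|\lambda\|_\infty$ is logarithmic in the dimension when the nonzero taps are Gaussian. Here the channel is arbitrary and may depend on the pattern.

Krahmer, Mendelson, and Rauhut [4] proved the RIP for partial random circulant matrices with $O(S\log^2S\log^2N)$ prescribed rows. Eftekhari et al. [5] gave block diagonal counterparts, and Mendelson, Rauhut, and Ward [6] improved recovery guarantees by sampling at random. Freksen and Larsen [7] proved a lower bound for Toeplitz embeddings with contiguous rows and random column signs. These works do not optimize the concentration exponent over patterns, and we know of no earlier logarithmic obstruction that applies to every pattern.

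### C. Random Sets of Frequencies

We work on the circle $\mathbb T=\mathbb R/\mathbb Z$, with $\chi_t(\theta)=e^{2\pi\mathrm it\theta}$ and $\widehat g(t)=\int g\overline{\chi_t}$. For a bounded probability density $g$, let $H(g)=\int g\log g$. Jensen's inequality gives $0\le H(g)\le\log\|g\|_2^2$.

**Definition II.1.** *A random set $\Omega$ is $p$-spread if $\mathbf P(T\subset\Omega)\le p^{|T|}$ for every finite set $T$.*

For such a set, any fixed finite $V$ and any $A\ge1$ satisfy

$$\mathbf E A^{|\Omega\cap V|}=\sum_{T\subset V}(A-1)^{|T|}\,\mathbf P(T\subset\Omega)\le e^{Ap|V|}. \tag{3}$$

Bourgain [8] proved that, for fixed $q>2$, the $L_q$ and $L_2$ norms are equivalent on the span of a typical set of $n^{2/q}$ frequencies in $[n]$. Talagrand [9] generalized this theorem. Burstein, Iosevich, and Krause recently gave a greedy proof with polynomial failure bounds [10], and then used an entropic version to sharpen the RIP for Fourier sampling [11].

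Our upper bounds borrow their method, in which one potential pays for the corrections at every scale. Entropic approximation of large Fourier coefficients also appears in the work of Lee [12].

## III. Main Concentration of Measure Results

Let $D=W/J$ be the mean spacing of the samples. If $D\ge N$, samples placed $N$ apart already form an i.i.d. matrix. In the first two subsections we fix $\eta\in(0,1)$ and assume

$$2\le S\le D^{1-\eta},\qquad D\le N,\qquad \log^2S\le J\le N. \tag{4}$$

The relevant quantities are

$$K:=\frac{\log W}{\log D},\qquad \rho:=\min\left\{\frac ND,\ K\log S\right\}.$$

### A. A Lower Bound for Every Sampling Pattern

**Theorem III.1.** *Assume (4) and*

$$K\le\eta^{-1}e^{\sqrt{\log S}}. \tag{5}$$

*For every pattern $\Omega\subset[W]$ of size $J$, there is a nonnegative $S$-sparse unit vector $a\in\mathbb R^N$ with $\|\lambda\|_\infty\ge c\rho$. Consequently, for all $\epsilon>0$,*

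$$F_\Omega(\epsilon)\ge c\exp\left(-C\min\{\epsilon^2J,\ \epsilon J/\rho\}\right).$$

*Proof:* See Appendix A.

Condition (5) holds whenever $J\le W^{1-\eta}$. It also holds whenever $S\ge\max\{3,e^{(\log\log W)^2}\}$. Some restriction is necessary, because $\|\lambda\|_\infty$ never exceeds $S$.

The product $K\log S$ arises as follows. Any set of density $1/D$ contains many translates of an additive cube with about $K$ vertices. An $S$-sparse channel can be strongly correlated with its shifts along the cube and, at the same time, with its shifts between about $\log S$ of the translates. All the corresponding samples then fluctuate together.

### B. Jittered Sampling Attains the Bound

The *jittered pattern* takes one uniformly random time from each of $J$ consecutive cells of length $\lfloor D\rfloor$, independently across cells. It is $p$-spread with $p=1/\lfloor D\rfloor\le2/D$. The pattern is drawn once and then fixed, so $F_\Omega$ involves only the randomness of the probe.

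**Theorem III.2.** *Assume (4). With probability at least $1-1/W$, the jittered pattern satisfies*

$$\|\lambda\|_\infty\le C\rho\qquad\text{and}\qquad\|\lambda\|_2^2\le CJ$$

*simultaneously for all $S$-sparse unit vectors $a$. For such a pattern and all $\epsilon>0$,*

$$F_\Omega(\epsilon)\le2\exp\left(-c\min\{\epsilon^2J,\ \epsilon J/\rho\}\right).$$

*Proof:* See Appendix C.

Under (4) and (5), the two theorems match at every distortion. If $W=N$ and $J\le N^{1-\eta}$, then $1\le K\le1/\eta$ and $\rho\asymp\log S$, which gives (2).

In general, within this range, the best exponent has the i.i.d. order exactly when $\epsilon\lesssim1/\rho$. For fixed $\epsilon$ and growing $S$ this forces $W\gtrsim NJ$. The probe must then contain, up to a constant, as many random numbers as a dense matrix.

The proof rests on the following inequality.

**Lemma III.1.** *Let $n\ge2$, $A\ge e$ and $u>0$, and let $\Omega\subset[n]$ be $p$-spread. With probability at least $1-e^{-u}$, every bounded probability density $g$ on $\mathbb T$ admits a set $E\subset\Omega$ with $|E|\le\lceil u/\log A\rceil$ such that*

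$$\sum_{t\in\Omega\setminus E}|\widehat g(t)|^2\le\frac{C}{\log A}\Big(Ap\|g\|_2^2+(1+H(g))\log n\Big).$$

*Proof:* See Appendix B.

For constant $A$ this is a one-sided estimate of the kind proved in [11]. Taking $A$ to be a power of $D$ replaces $\log W$ by $K$, which is what matches Theorem III.1. The exceptional set $E$ supplies the sharp dependence on the failure probability needed in Section IV.

### C. Channels with Many Taps

When the sparsity exceeds the mean spacing, the limitation comes from the length of the observation window.

**Theorem III.3.** *Let $W\ge2$, $D\log^2W\le S\le\min\{N,W\}$ and $0<\epsilon\le1$. Every pattern satisfies $F_\Omega(\epsilon)\ge ce^{-C\epsilon^2W/S}$. With probability at least $1-1/W$, the jittered pattern satisfies $F_\Omega(\epsilon)\le2e^{-c\epsilon^2W/S}$.*

*Proof:* See Appendix D.

In this range, taking more samples from the same window does not improve the order of the exponent.

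## IV. Favorable Signal Classes

We now turn to block diagonal matrices with $J$ independent blocks of size $M\times N$. Put $N'=NJ$, and split $x\in\mathbb C^{N'}$ into consecutive blocks $x_1,\dots,x_J$ of length $N$. The small-distortion exponent in [1, Theorem III.1] scales with the diversity

$$\Gamma(x)=\frac{M\|x\|_2^4}{\sum_j\|x_j\|_2^4}\in[M,MJ].$$

For a frequency set $\Omega\subset\mathbb Z_{N'}$, let $\kappa(\Omega)$ be the maximum of $MJ/\Gamma(x)$ over nonzero signals whose discrete Fourier transform is supported on $\Omega$. For a random support of size $S\le N$, the bound in [1, Theorem IV.1] is $\kappa(\Omega)=O(\log N'+N^{-2}\log^4N')$. The next theorem gives the true order for every $S$.

**Theorem IV.1.** *Fix $\beta\ge1$. Let $N\ge1$, $J\ge2$ and $1\le S\le N'$, and let $\Omega$ be a uniformly random set of $S$ frequencies. With probability at least $1-C(N')^{-\beta}$,*

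$$\kappa(\Omega)\asymp\min\left\{J,\ \frac{S^2}{N^2J}+\frac{\log N'}{\log(eN'/S)}\right\}.$$

*Moreover, every $S$-dimensional subspace of $\mathbb C^{N'}$ contains a signal with $MJ/\Gamma(x)\ge S^2/(N^2J)$.*

*Proof:* See Appendix E.

Suppose that $N$ is at most a fixed power of $J$, which includes the fixed-$N$ regime of [1]. Then the logarithmic losses disappear, and all signals on a typical support have $\Gamma\asymp MJ$ as long as $S\lesssim N\sqrt J$. No subspace of dimension much larger than $N\sqrt J$ has this property. For longer blocks the second term can be unbounded. It is caused by runs of adjacent frequencies.

## V. Applications

### A. Detection in the Compressed Domain

The power of the detector in [1, Section V-A] increases with the measured signal energy, so missed detections are governed by the lower tail of $\|y\|_2^2$. By [13, Lemma 1],

$$\mathbf P(\|y\|_2^2\le1-\epsilon)\le\exp\left(-\frac{\epsilon^2J^2}{4\|\lambda\|_2^2}\right).$$

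Under (4), Theorem III.2 bounds this by $e^{-c\epsilon^2J}$ for every $S$-sparse unit channel. Jittered sampling thus guards against attenuation with the i.i.d. exponent. The unavoidable loss in Theorem III.1 concerns amplification only.

### B. Reliability of the Restricted Isometry Property

The RIP of order $S$ and constant $\epsilon$ fails with probability at least $F_\Omega(\epsilon)$. Under the hypotheses of (2), this is at least $c\exp(-C\epsilon J/\log S)$ for every pattern.

In particular, the constant $c_2$ in the failure bound $2e^{-c_2J}$ of [1, Theorem V.1] must be allowed to depend on $S$, even if the sampling times are optimized. For example, take $N=W=S^{10}$ and $J=S^3$, and let $S$ grow.

## VI. Conclusion

Under (4) and (5), choosing the sampling times reduces the fixed-distortion penalty of a Gaussian Toeplitz matrix from $S$ to $\rho$, and no further. Jittered sampling is optimal there, as it is in the range of Theorem III.3.

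We have not determined the sharp order throughout the transition range $D^{1-\eta}<S<D\log^2W$, nor when (5) fails. Our probability lower bounds also use the Gaussian tail, and bounded probes may behave differently.

## Appendix A: Proof of Theorem III.1

By Lemma II.1 and $\|\lambda\|_2^2\ge J$, it suffices to prove the eigenvalue bound. Since $\|\lambda\|_\infty\ge1$ and $\rho\le\eta^{-1}e^{\sqrt{\log S}}\log S$, we may assume that $S$ exceeds a large absolute constant. Then so do $D$, $N$ and $W$.

*Step 1: translates of a cube.* We use the iteration behind Szemerédi's cube lemma [14]. A related product bound for subspace evasive sets over finite fields is due to Sudakov and Tomon [15].

Put $n=\min\{W,\lfloor N/2\rfloor\}$. Since $W=JD\le N^2$, we have $n\ge W^{1/3}$. Cover $[W]$ by at most $2W/n$ intervals of length $n$. One of them meets $\Omega$ in a set $B_0$ with $|B_0|\ge n/(2D)$.

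Let $d$ be the largest positive integer with $2^d\le\min\{K/12,e^{\sqrt{\log S}}\}$, or $d=0$ if there is none. In either case (5) gives

$$2^d\ge\eta K/24. \tag{6}$$

Suppose that $B_{i-1}\subset B_0$ has at least two elements. Some positive difference $h_i<n$ occurs in it at least $|B_{i-1}|^2/(4n)$ times. The pairs with this difference form disjoint paths, so at least half of them can be chosen pairwise disjoint. Their left endpoints form a set $B_i$ such that $B_i$ and $B_i+h_i$ are disjoint subsets of $B_{i-1}$, and

$$\frac{|B_i|}{8n}\ge\left(\frac{|B_{i-1}|}{8n}\right)^2.$$

We have $|B_0|/(8n)\ge D^{-2}$. If $d\ge1$, induction therefore gives, for $0\le i\le d$,

$$|B_i|\ge8nD^{-2^{i+1}}\ge8nW^{-1/6}\ge8W^{1/6}\ge\log_2S .$$

In particular, all $d$ steps can be carried out.

Choose distinct $b_1,\dots,b_r\in B_d$, where $r=\min\{|B_d|,\lfloor\frac12\log_2S\rfloor\}$. The disjointness at each step shows that

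$$T=\{b_1,\dots,b_r\}+\{0,h_1\}+\dots+\{0,h_d\}\subset B_0$$

has exactly $2^dr$ elements. If $d\ge1$, then (6) gives $|T|\gtrsim K\log S$. If $d=0$, then (6) gives $K\lesssim1$, while $|B_0|\gtrsim\min\{J,N/D\}$ and $J\ge\log S$. In both cases $|T|\gtrsim\rho$.

*Step 2: a sparse sequence that correlates $T$.* Let $Q=[2d]^d\times\{0,1\}^r$, omitting the first factor when $d=0$. Since $d\le\sqrt{\log S}/\log2$ and $S$ is large, each factor has at most $\sqrt S$ elements. Hence $|Q|\le S$.

Define $\pi:\mathbb Z^{d+r}\to\mathbb Z$ by $\pi(v,w)=\sum_iv_ih_i+\sum_lw_lb_l$, and let $\mu$ be the image under $\pi$ of the uniform distribution on $Q$. Then $a^*=\sqrt\mu$ is an $S$-sparse unit sequence on $\mathbb Z$.

For $s,t\in T$ we can write $s-t=\pi(q)$, where $q\in\{0,\pm1\}^{d+r}$ has at most two nonzero entries among its last $r$ coordinates. Both $\mu(z)$ and $\mu(z+s-t)$ are at least

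$$|Q|^{-1}\,\big|\{x\in Q\cap(Q-q):\pi(x)=z\}\big|.$$

Summing their geometric mean over $z$ gives

$$R_{a^*}(s-t)\ge\frac{|Q\cap(Q-q)|}{|Q|}\ge\frac12\cdot\frac14 .$$

This argument does not require $\pi$ to be injective.

*Step 3: restriction to $N$ taps.* For $m\in\mathbb Z$, let $a^{(m)}$ be the restriction of $a^*$ to $\{m+1,\dots,m+N\}$. For $|k|\le N$,

$$\sum_mR_{a^{(m)}}(k)=(N-|k|)R_{a^*}(k).$$

The diameter of $T$ is at most $N/2$, so

$$\sum_m\sum_{s,t\in T}R_{a^{(m)}}(s-t)\ge\frac{N|T|^2}{16}=\frac{|T|^2}{16}\sum_m\|a^{(m)}\|_2^2.$$

Thus some nonzero $a^{(m)}$, after translation and normalization, is a nonnegative $S$-sparse unit vector in $\mathbb R^N$ with $\mathbf 1_T^{\top}G\mathbf 1_T\ge|T|^2/16$. For this vector, $\|\lambda\|_\infty\ge|T|/16\gtrsim\rho$. ∎

## Appendix B: Proof of Lemma III.1

*Step 1: descent.* This step follows the method of [11]. Let $\Psi$ consist of the $4n$ functions $\pm\cos2\pi t\theta$ and $\pm\sin2\pi t\theta$, $t\in[n]$. Start from the density $h=1$ and run stages $k=1,2,\dots$ with $\delta_k=2^{-k}/8$.

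During stage $k$, as long as some $\psi\in\Psi$ has $\int\psi(g-h)>\delta_k$, replace $h$ by $he^{\delta_k\psi}/\int he^{\delta_k\psi}$. By Hoeffding's lemma, this lowers the nonnegative quantity $\int g\log(g/h)$ by

$$\delta_k\int\psi g-\log\int he^{\delta_k\psi}\ \ge\ \delta_k\int\psi(g-h)-\frac{\delta_k^2}2\ \ge\ \frac{\delta_k^2}2 .$$

Every stage therefore ends, and the numbers $m_k$ of updates satisfy

$$\sum_k4^{-k}m_k\le128H(g). \tag{7}$$

Let $h_k$ be the density after stage $k$. On $[n]$ we have $|\widehat g-\widehat h_k|\le2^{-k}/4$. Hence $V_k=\{t\in[n]:|\widehat h_k(t)|\ge\frac342^{-k}\}$ satisfies

$$\{t\in[n]:|\widehat g(t)|\ge2^{-k}\}\subset V_k\subset\{t\in[n]:|\widehat g(t)|\ge2^{-k-1}\}. \tag{8}$$

*Step 2: counting.* Record each chosen $\psi$, and write a marker at the end of each stage. The first $k$ stages give a word of length $\ell_k=k+m_1+\dots+m_k$ over $4n+1$ symbols. This word determines $V_k$ without reference to $g$.

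For a fixed word of length $\ell$ that determines a set $V$, (3) and Markov's inequality show that

$$|\Omega\cap V|\log A\le Ap|V|+\ell\log(8n+2)+u \tag{9}$$

fails with probability at most $e^{-u}(8n+2)^{-\ell}$. Thus (9) holds for all such words at once, except with probability $e^{-u}\sum_{\ell\ge1}2^{-\ell}=e^{-u}$.

*Step 3: summation.* Let $E$ consist of the $\lceil u/\log A\rceil$ elements of $\Omega$ where $|\widehat g|$ is largest, or of all of $\Omega$ if it has fewer elements. By (8) and (9),

$$\big|\{t\in\Omega\setminus E:|\widehat g(t)|\ge2^{-k}\}\big|\le\frac{Ap|V_k|+\ell_k\log(8n+2)}{\log A}.$$

Since $|\widehat g|\le1$, it follows that

$$\sum_{t\in\Omega\setminus E}|\widehat g(t)|^2\le\frac4{\log A}\sum_{k\ge1}4^{-k}\big(Ap|V_k|+\ell_k\log(8n+2)\big).$$

The second inclusion in (8) and Parseval's identity give $\sum_k4^{-k}|V_k|\le\frac{16}3\|g\|_2^2$. From (7) we get $\sum_k4^{-k}\ell_k\lesssim1+H(g)$. ∎

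## Appendix C: Proof of Theorem III.2

For an $S$-sparse unit vector $a$, put $\alpha=\sum_na_n\chi_n$. Then $|\alpha|^2$ is an even probability density, bounded by $S$, with Fourier coefficients $R_a$.

**Lemma C.1.** *Suppose that $b_1,b_2\ge0$ and that every bounded probability density $g$ satisfies*

$$\sum_{t\in\Omega}|\widehat g(t)|^2\le b_1(1+\log\|g\|_2^2)+b_2\|g\|_2^2. \tag{10}$$

*Then $\|\lambda\|_\infty\le16(b_1\log(eS)+b_2S)$ for every $S$-sparse unit vector.*

*Proof of Lemma C.1:* Let $v$ be a leading unit eigenvector of $G$ and $w=\sum_{t\in\Omega}v_t\chi_t$. Then $\|\lambda\|_\infty=\|\alpha w\|_2^2$. The function $f=|\alpha|^2w/\|\alpha w\|_2$ satisfies $\|f\|_1\le1$ and $\|f\|_2^2\le S$. Moreover,

$$\|\lambda\|_\infty=\Big|\int f\overline w\Big|^2\le\sum_{t\in\Omega}|\widehat f(t)|^2 .$$

Split $f$ into the positive and negative parts of its real and imaginary parts. Each nonzero part has the form $sg$, where $g$ is a density, $0<s\le1$ and $\|g\|_2^2\le S/s^2$. Since $s^2(1+\log s^{-2})\le1$, (10) gives

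$$s^2\sum_{t\in\Omega}|\widehat g(t)|^2\le b_1\log(eS)+b_2S.$$

The triangle inequality finishes the proof. ∎

*Proof of Theorem III.2:* By Lemma II.1, it suffices to prove the two eigenvalue bounds.

*Step 1: the largest eigenvalue.* Apply Lemma III.1 with $n=W$, $A=eD^{\eta/2}$ and $u=\log(2W)$. The exceptional set has $O(K)$ elements, each contributing at most $1$. With probability at least $1-1/(2W)$, we thus obtain (10) with

$$b_1=CK,\qquad b_2=CD^{-1+\eta/2}. \tag{11}$$

Lemma C.1 and (4) give $\|\lambda\|_\infty\lesssim K\log S$. Also, $R_a(t)=0$ for $|t|\ge N$. Each row of $G$ therefore has at most $6N/D$ nonzero entries, all of modulus at most $1$. Together these bounds give $\|\lambda\|_\infty\lesssim\rho$.

*Step 2: the sum of squares when $J>D$.* For $1\le t<W$, let $\nu(t)$ count the $x$ for which $x,x+t\in\Omega$. Divide the possible $x$ into two classes by the parity of $\lfloor x/t\rfloor$. Within a class the pairs $\{x,x+t\}$ are disjoint, so the counted $x$ form a $p^2$-spread set.

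Apply (3) with $A=e$, and take a union bound over $t$ and the two classes. With probability at least $1-1/(2W)$,

$$\max_t\nu(t)\lesssim p^2W+\log W\lesssim J/D+\log W.$$

Since $\sum_tR_a(t)^2=\int|\alpha|^4\le S$, we get

$$\|\lambda\|_2^2=\|G\|_F^2\le J+CS(J/D+\log W)\lesssim J.$$

The last step uses $S\le D^{1-\eta}\le J^{1-\eta}$ and $W\le J^2$.

*Step 3: the sum of squares when $J\le D$.* Here $K\le2$, but $S$ may be much larger than $J$. We apply (10) to posterior densities in an auxiliary Gaussian observation. This is a variant of the Gaussian linearization of quadratic forms used, for example, in [16].

Fix a pattern satisfying (10) and (11). Let $\Theta$ have density $g=|\alpha|^2$, and put

$$z(\theta)=(\cos2\pi t\theta,\ \sin2\pi t\theta)_{t\in\Omega}\in\mathbb R^{2J},\qquad\Sigma=\mathbf E\,z(\Theta)z(\Theta)^\top .$$

Because $g$ is even, $\Sigma$ splits into a cosine block and a sine block, whose sum is $G$. Hence $\|\Sigma\|\le\|G\|\lesssim\log S$ and $\|G\|_F^2\le2\|\Sigma\|_F^2$.

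Let $Y=\sigma z(\Theta)+\xi$, where $\xi$ is an independent standard Gaussian vector and $\sigma^2=\eta\log S/(8J)$. The assumption $J\ge\log^2S$ gives $\sigma^2\|\Sigma\|\lesssim1$.

Write $\varphi_\theta$ for the density of $Y$ given $\Theta=\theta$, and $q=\int g(\theta)\varphi_\theta\,d\theta$. The posterior density of $\Theta$ is $g_Y(\theta)=g(\theta)\varphi_\theta(Y)/q(Y)$, which is bounded for each $Y$. Jensen's inequality and a Gaussian integral give

$$\frac1q\le\int\frac{g(\theta')}{\varphi_{\theta'}}\,d\theta',\qquad\int_{\mathbb R^{2J}}\frac{\varphi_\theta^2}{\varphi_{\theta'}}=e^{\sigma^2\|z(\theta)-z(\theta')\|_2^2}\le e^{4\sigma^2J}.$$

Using $g\le S$, we obtain

$$\mathbf E\|g_Y\|_2^2=\int g(\theta)^2\Big(\int_{\mathbb R^{2J}}\frac{\varphi_\theta^2}{q}\Big)d\theta\le S^{1+\eta/2}\le D^{1-\eta/2}.$$

The posterior mean $m=\mathbf E[z(\Theta)\mid Y]$ has $\|m\|_2^2=\sum_{t\in\Omega}|\widehat{g_Y}(t)|^2$. So (10), (11) and concavity of the logarithm give $\mathbf E\|m\|_2^2\lesssim\log S$. On the other hand,

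$$\mathbf E\langle m,\Sigma Y\rangle=\mathbf E\langle z(\Theta),\Sigma Y\rangle=\sigma\|\Sigma\|_F^2,$$

$$\mathbf E\|\Sigma Y\|_2^2=\operatorname{tr}\Sigma^2+\sigma^2\operatorname{tr}\Sigma^3\lesssim\|\Sigma\|_F^2 .$$

By the Cauchy–Schwarz inequality, $\sigma^2\|\Sigma\|_F^2\lesssim\log S$. Therefore $\|\lambda\|_2^2\le2\|\Sigma\|_F^2\lesssim J$. ∎

## Appendix D: Proof of Theorem III.3

For the lower bound, let $a$ equal $S^{-1/2}$ on $S$ consecutive taps. Then $R_a(t)\ge1/2$ for $|t|\le S/2$. Partition $[W]$ into at most $3W/S$ intervals of diameter at most $S/2$. By the Cauchy–Schwarz inequality, at least $J^2S/(3W)$ ordered pairs of samples share an interval. Thus $\|\lambda\|_2^2\ge J^2S/(12W)$, and $\mathcal E_a\le12\epsilon^2W/S$.

For the upper bound, Lemma III.1 with $n=W$, $A=e$ and $u=\log W$ gives (10) with $b_1=C\log W$ and $b_2=C/D$. By Lemma C.1,

$$\|\lambda\|_\infty\lesssim\log(eS)\log W+S/D\lesssim S/D.$$

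Since $\|\lambda\|_2^2\le J\|\lambda\|_\infty$ and $\epsilon\le1$, every $S$-sparse unit vector has $\mathcal E_a\gtrsim\epsilon^2W/S$. Lemma II.1 now gives both claims. ∎

## Appendix E: Proof of Theorem IV.1

We need a form of Bourgain's $L_4$ inequality that covers all densities and all failure probabilities. The splitting of the dual function follows an idea of Talagrand [9].

**Lemma E.1.** *Let $J\ge2$, $0<p\le1$ and $u\ge1$, and put $U=1+p^2J+u/\log(e/p)$. If $\Omega\subset[J]$ is $p$-spread, then with probability at least $1-3e^{-u}$,*

$$\Big\|\sum_{t\in\Omega}v_t\chi_t\Big\|_4^4\le CU\|v\|_2^4\qquad\text{for all }v\in\mathbb C^\Omega.$$

*Proof of Lemma E.1:* Put $Q=\sqrt U$. Considering $p\le J^{-1/4}$ and $p>J^{-1/4}$ separately shows that

$$p^{1/4}\log J\lesssim\frac{\log J}{\log(e/p)}\lesssim Q. \tag{12}$$

With probability at least $1-3e^{-u}$, Lemma III.1 holds for both $A=ep^{-1/2}$ and $A=e$, and (3) gives $|\Omega|\le epJ+u$. We work on this event.

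By duality and a splitting into four parts, it suffices to prove $\sum_{t\in\Omega}|\widehat f(t)|^2\lesssim Q$ for bounded $f\ge0$ with $\|f\|_{4/3}\le1$.

Consider a nonzero piece $0\le f'\le f$, and write $f'=sg$ with $s=\|f'\|_1\le1$. Jensen's inequality gives $H(g)\le3\log\int g^{4/3}\le4\log(1/s)$, so $s^2(1+H(g))\le4s$. Lemma III.1 therefore yields

$$\sum_{t\in\Omega\setminus E}|\widehat{f'}(t)|^2\lesssim\frac{Ap\|f'\|_2^2+s\log J}{\log A}. \tag{13}$$

For every $B>0$ we have

$$\|f\mathbf 1_{\{f\le B^{3/2}\}}\|_2^2\le B,\qquad\|f\mathbf 1_{\{f>B^{3/2}\}}\|_1^2\le1/B.$$

Put $B_0=Qp^{-1/2}$ and $B_1=Q/p$. Write $f=f_0+f_1+f_2$ according to whether the value of $f$ lies in $[0,B_0^{3/2}]$, in $(B_0^{3/2},B_1^{3/2}]$, or above $B_1^{3/2}$.

For $f_0$, take $A=ep^{-1/2}$. By (12), the right side of (13) is $O(Q)$. Here $|E|\le2U$, so the Cauchy–Schwarz and Hausdorff–Young inequalities bound the contribution of $E$ by $|E|^{1/2}\|\widehat f_0\|_4^2\le\sqrt2\,Q$.

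For $f_1$, take $A=e$. Now $s^2\le p^{1/2}/Q$, so the right side of (13) is again $O(Q)$ by (12). The set $E$ contributes at most $(u+1)s^2\lesssim U/Q=Q$.

Finally, $f_2$ contributes at most $|\Omega|\,\|f_2\|_1^2\le(epJ+u)p/Q\lesssim Q$. ∎

*Proof of Theorem IV.1:* Put $p=S/N'$, so that $\Omega$ is $p$-spread and $p^2J=S^2/(N^2J)$. Index time by $0,\dots,N'-1$, and recall that $1\le\kappa(\Omega)\le J$. We use the Fejér kernel

$$\mathcal F_L(t)=\frac1L\Big|\sum_{k=0}^{L-1}\chi_k(t/N')\Big|^2,\qquad\mathcal F_L(t)\ge\frac{4L}{\pi^2}\quad\text{for }|t|\le\frac{N'}{2L}. \tag{14}$$

*Step 1: the upper bound.* For each $m\in\mathbb Z_{N'}$, apply Lemma E.1 to $\{i\in[J]:m+i\in\Omega\}$ with $u=(\beta+1)\log N'$. All $N'$ conclusions hold except with probability $3(N')^{-\beta}$, and

$$U\asymp p^2J+\frac{\log N'}{\log(e/p)}.$$

Let $x(t)=\sum_\omega v_\omega\chi_\omega(t/N')$, where $v$ is a unit vector supported on $\Omega$. Define $w(t)=\|x_j\|_2^2/N$ for $t$ in block $j$. Then $MJ/\Gamma(x)=(N')^{-1}\sum_tw(t)^2$. For $L=\lfloor J/2\rfloor$, (14) gives

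$$w(t)\lesssim\frac1{N'}\sum_s\mathcal F_L(t-s)|x(s)|^2.$$

By Parseval's identity,

$$\frac{MJ}{\Gamma(x)}\lesssim\sum_{|k|<L}r(k)^2,\qquad r(k):=\sum_{\omega\in\mathbb Z_{N'}}|v_\omega||v_{\omega+k}|. \tag{15}$$

Let $v^{(m)}_i=|v_{m+i}|$ for $i\in[J]$, extended by zeros to $\mathbb Z$. For $|k|<L$,

$$\sum_mR_{v^{(m)}}(k)=(J-|k|)\,r(k)\ge\frac J2\,r(k),\qquad\sum_m\|v^{(m)}\|_2^2=J.$$

Lemma E.1 gives $\|R_{v^{(m)}}\|_2=\|\sum_iv_i^{(m)}\chi_i\|_4^2\lesssim\sqrt U\,\|v^{(m)}\|_2^2$. The triangle inequality in $\ell_2$ now bounds the right side of (15) by $CU$.

*Step 2: the subspace bound.* The orthogonal projection onto an $S$-dimensional subspace has trace $S$. One of its $J$ diagonal blocks of size $N\times N$ therefore has an eigenvalue at least $p$. So some unit vector $x$ in the subspace has $\|x_j\|_2^2\ge p$ for some $j$, and $MJ/\Gamma(x)\ge p^2J$. In particular, $\kappa(\Omega)\ge p^2J$.

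*Step 3: runs of frequencies.* Put

$$k=\min\left\{J,\ \left\lfloor\frac{\log N'}{2\log(e/p)}\right\rfloor\right\}.$$

It remains to prove $\kappa(\Omega)\gtrsim k$, and we may assume $k\ge1$.

First select frequencies independently with probability $p$. Each of $\lfloor N'/k\rfloor$ disjoint runs of length $k$ is fully selected with probability $p^k\ge(N')^{-1/2}$. The probability that none is fully selected is at most $\exp(-\sqrt{N'}/(2\log N'))$.

The size $S$ is a mode of the binomial distribution, so conditioning on it multiplies this probability by at most $N'+1$. Hence $\Omega$ contains a run of length $k$, except with probability $O((N')^{-\beta})$.

Take equal coefficients $k^{-1/2}$ on this run, so that $|x(t)|^2=\mathcal F_k(t)$. By (14), the times $0\le t\le N'/(2k)$ carry at least a fraction $2/\pi^2$ of the energy. They meet at most $2J/k$ blocks. The Cauchy–Schwarz inequality then gives $MJ/\Gamma(x)\gtrsim k$. ∎
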